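\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A quantile approach to solve\\ posynomial systems given by oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A quantile approach to solve posynomial systems given by oracles}
\institute{}
\maketitle

\begin{abstract}
We study square systems of convex equations, such as classical or tropical posynomial systems, that are accessible only through queries. Suppose that the Newton polytopes are separated, meaning that one point from each always forms a basis. We find the solution with a number of sign queries polynomial in the dimension and in the logarithms of the accuracy, the separation margin and a bound on the solution. The polytopes need not be known, and no colorful vector need exist. The same method finds the common tangents to well separated convex bodies given by separation oracles. For fixed full-dimensional polytopes lying in an open halfspace, we prove a dichotomy. Reaching a residual $\eps$ takes $O(\log(1/\eps))$ evaluations if their interiors are separated, and $\Omega(\eps^{-1/2})$ otherwise, already for tropical systems. All bounds count queries, not running time.
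\end{abstract}

\section{Introduction}

A finite set $E\subset\R^n$ of exponents, together with coefficients $c_a$, defines a \emph{posynomial} (when $c_a>0$) and a \emph{tropical posynomial},
\[
P(x)=\sum_{a\in E}c_a\,x_1^{a_1}\cdots x_n^{a_n},\qquad
P^{\mathrm{trop}}(x)=\max_{a\in E}\bigl(c_a+\dotp{a}{x}\bigr).
\]
The functions $x\mapsto\log P(e^{x_1},\dots,e^{x_n})$ and $P^{\mathrm{trop}}$ are convex, and their subgradients lie in the \emph{Newton polytope} $\operatorname{conv}E$. The square systems $P_i=1$ and $P_i^{\mathrm{trop}}=0$, where $i\in[n]:=\{1,\dots,n\}$, are thus instances of the following notion.

Let $\Scal=(S_1,\dots,S_n)$ be a collection of nonempty compact convex subsets of $\R^n$. A \emph{convex system supported by $\Scal$} is a system
\begin{equation}\label{eq:system}
f_i(x)=0\quad\text{for all } i\in[n],
\end{equation}
where $f_i\colon\R^n\to\R$ is convex and has all its subgradients in $S_i$. A matrix is \emph{colorful} if its $i$-th row belongs to $S_i$ for every $i$. The collection is \emph{separated} if all colorful matrices are invertible. It is \emph{pointed} if some linear form is positive on all the $S_i$.

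Akian, Allamigeon, Boyet and Gaubert~\cite{AABG} proved that posynomial systems are NP-hard to solve. They also showed that a pointed system reduces to one convex program when a \emph{colorful vector} is given. This is a nonnegative combination of the exponents that cannot be written as such without using all $n$ supports. For pointed collections, the existence of such a vector is strictly stronger than separation. Their work leaves two natural questions. Where does tractability stop, between the colorful case and the general one? And how hard is it to compute common tangent hyperplanes to separated convex sets? They raise the latter for the tangents that bound the set of colorful vectors.

We answer both questions in the oracle model of convex optimization~\cite{GLS,NY}, in which one counts the queries made to the input.
\begin{itemize}
\item A convex system that is separated with margin $\delta$, and whose solution lies in the unit cube, is solved to accuracy $\eps$ by asking for the \emph{signs} of the $f_i$ at $O(n^3\log\frac{2n}{\delta\eps})$ points (Theorem~\ref{thm:main}). The algorithm is deterministic and does not know $\Scal$. Separated tropical systems with integer data are solved exactly, however many monomials they have (Corollary~\ref{cor:posy}).
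\item Each common tangent to $n$ well separated convex bodies in the unit ball of $\R^n$ is found to accuracy $\eps$ with $O(n^5\log\frac{2n}{\delta\eps})$ calls to separation oracles. Here $\delta$ is a lower bound on the separation margin and on the inradii (Theorem~\ref{thm:tangent}).
\item Fix a pointed collection of full-dimensional sets, and consider the systems that it supports and that have a solution in the unit cube. A residual $\eps$ is reached with $O(\log(1/\eps))$ evaluations if the interiors of the sets are separated. Otherwise $\Omega(\eps^{-1/2})$ evaluations are needed, already for tropical systems. If the largest corank $r$ of a colorful matrix is attained in the interiors, the number of evaluations is $\eps^{-r/2}$ up to logarithmic factors (Theorem~\ref{thm:class}).
\end{itemize}
The computations performed between queries take exponential time. This is to be compared with the explicit case. Separated tropical systems given by a list of monomials are generalized linear complementarity problems with a P-matrix, for which no polynomial-time algorithm is known. Borzechowski et al.~\cite{BFG} proved these equivalent to ordinary P-matrix problems, and to a common tangent problem for finite point sets; see also~\cite{CCM}.

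Two earlier methods are close to ours. Clarkson's reweighting algorithm~\cite{Clarkson} extends to generalized P-matrix problems~\cite{GMRS}, but it samples from the list of monomials, which an oracle does not provide. Chen, Li and Yannakakis~\cite{CLY} find fixed points of sup-norm contractions with polynomially many queries, choosing each query by Brouwer's theorem; see~\cite{HLSW} for $\ell_p$ norms. They need no convexity, but they use the known norm to decide which points a query excludes. No such norm is available here. To our knowledge, no query bound polynomial in $n$ and $\log(1/\eps)$ was known for separated convex systems or for common tangents.

Our approach is to search for the solution \emph{together with the $n$ affine functions that support the $f_i$ there}. We query a point at which each of these functions is positive for a small, but not too small, fraction of the remaining guesses. If some $f_i$ is negative there, convexity refutes this small fraction. If none is, separation refutes many of the others. The focus on the $n$ constraints that define the solution comes from~\cite{Clarkson}, and the topological choice of the query comes from~\cite{CLY}. We measure progress by counting conflicting pairs of guesses, as is done in active learning~\cite{Dasgupta,GKR}.

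Throughout, $\|\cdot\|$ is the sup-norm, $|\cdot|$ is the Euclidean norm, and $Q:=[-1,1]^n$. After scaling the equations, we assume that $\|a\|_1\le1$ for all $a\in S_i$, so that $f=(f_1,\dots,f_n)$ is $1$-Lipschitz. We say that $\Scal$ is \emph{$\delta$-separated} if $\|Ad\|\ge\delta\|d\|$ for all colorful matrices $A$ and all $d\in\R^n$. By compactness, a separated collection is $\delta$-separated for some $\delta\in(0,1]$.

\section{Non-separated systems require many queries}\label{sec:lower}

An \emph{$\eps$-solution} of~\eqref{eq:system} is a point $x$ such that $\|f(x)\|\le\eps$. We denote by $r(\Scal)$ the largest dimension of the kernel of a colorful matrix. When the $S_i$ have nonempty interiors, $r^\circ(\Scal)$ denotes the same quantity for matrices with rows in these interiors. An oracle is \emph{local} if its answer at $x$ depends only on the germ of $f$ at $x$. It may for instance return all values and all subgradients.

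\begin{theorem}\label{thm:lower}
Let $\Scal$ be a fixed pointed collection of sets with nonempty interiors, and suppose that $k:=r^\circ(\Scal)\ge1$. Consider the tropical posynomial systems supported by $\Scal$ that have a solution in $Q$. An algorithm that finds an $\eps$-solution of each of them with probability at least $1/2$ makes $\Omega(\eps^{-k/2})$ queries to a local oracle in the worst case.
\end{theorem}

\begin{proof}
Choose a matrix $A$ with rows $a_i\in\operatorname{int}S_i$ whose kernel $U$ has dimension $k$. Choose $\lambda$ such that $\lambda^{\top}A=0$ and $\|\lambda\|_1=1$. We may assume that $\lambda_1>0$. By pointedness, there is a vector $z$ such that $\beta_i:=\dotp{a_i}{z}>0$ for all $i$. We take $z$ orthogonal to $U$. We also take it so small that $\|z\|\le1$, and that $a_i+\beta_iw\in S_i$ whenever $|w|\le1/2$. Note that $\dotp{\lambda}{\beta}=\lambda^{\top}Az=0$.

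Set $\eta:=2\eps/(\lambda_1\beta_1)$ and $\rho:=\sqrt{3\eta}$. In orthonormal coordinates of $U$, let $G$ consist of the points of $\rho\Z^k$ whose coordinates are at most $1/(2\sqrt k)$ in absolute value. It has $\Omega(\eps^{-k/2})$ elements. Define $\ell_w(x):=\dotp{w}{x}-|w|^2/2$ and $\varphi:=\max_{w\in G}\ell_w$. With each $w\in G$ we associate the system
\[
f_1^w(x):=\dotp{a_1}{x}+\beta_1\max\bigl(\varphi(x)-\eta,\ \ell_w(x)\bigr),\qquad
f_i^w(x):=\dotp{a_i}{x}+\beta_i\varphi(x)\quad(i\ge2).
\]
It is a tropical posynomial system supported by $\Scal$. Since $\varphi(w)=\ell_w(w)=|w|^2/2$, it vanishes at the point $w-\varphi(w)z$, which lies in $Q$.

Let $f^*$ be obtained by deleting the term $\ell_w$ from $f_1^w$. It does not depend on $w$, and it agrees with $f^w$ outside the closed set $V_w:=\{\ell_w\ge\varphi-\eta\}$. We have $\dotp{\lambda}{f^*(x)}=-\lambda_1\beta_1\eta=-2\eps$ for all $x$. Hence every $\eps$-solution of $f^w$ belongs to $V_w$.

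A point $x$ belongs to at most $2^k$ of the sets $V_w$. Indeed, $\ell_w(x)$ is a sum of $k$ concave functions, one of each coordinate of $w$, and their second differences on the grid equal $-\rho^2<-2\eta$. Each of them is therefore within $\eta$ of its maximum over the grid at no more than two grid values.

Fix the random choices of an algorithm making at most $T$ queries, and run it on $f^*$, stopping it if it exceeds $T$ queries. Its queries and its output meet at most $2^k(T+1)$ of the sets $V_w$. For every other $w$, the run on $f^w$ is the same, and it fails. Averaging over $w$ and over the random choices gives $2^k(T+1)\ge\#G/2$.\qed
\end{proof}

Each equation of these systems has $\#G$ monomials. So the number of queries has to be proportional to the number of monomials, although all exponents are known.

\section{A quantile approach to solve separated systems}\label{sec:main}

Separation will be used only through the following observation.

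\begin{lemma}\label{lem:squeeze}
Let $\Scal$ be $\delta$-separated, $d\in\R^n$ and $t\ge0$. Suppose that each $S_i$ contains points $a,a'$ with $\dotp{a}{d}\le t$ and $\dotp{a'}{d}\ge-t$. Then $\|d\|\le t/\delta$.
\end{lemma}

\begin{proof}
The values of $\dotp{\cdot}{d}$ on $S_i$ form an interval, which must meet $[-t,t]$. Hence $\|Ad\|\le t$ for some colorful matrix $A$.\qed
\end{proof}

\begin{proposition}\label{prop:unique}
A convex system supported by a $\delta$-separated collection has exactly one solution $x^\star$, and it satisfies $\|f(x)-f(x')\|\ge\delta\|x-x'\|$ for all $x,x'$.
\end{proposition}

\begin{proof}
If $a\in\partial f_i(x')$ and $a'\in\partial f_i(x)$, then
\[
\dotp{a}{x-x'}\le f_i(x)-f_i(x')\le\dotp{a'}{x-x'}.
\]
The inequality follows from Lemma~\ref{lem:squeeze}. Thus $f$ is injective and has a closed image. The image is also open, by invariance of domain, so $f$ is bijective.\qed
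\end{proof}

The next lemma will produce the queries. It rests on Borsuk's theorem that an odd continuous map $S^{n-1}\to\R^n\setminus\{0\}$ is not null-homotopic~\cite{MatousekBU}.

\begin{lemma}\label{lem:borsuk}
Let $q\colon[-R,R]^n\to\R^n$ be continuous. Then $q$ has a zero, or there is a point $x$ with $\|x\|=R$ such that $q_i(x)\,q_i(-x)\ge0$ for all $i\in[n]$.
\end{lemma}

\begin{proof}
If $q$ has no zero, its restriction to the boundary of the cube is null-homotopic in $\R^n\setminus\{0\}$. The homotopy $q(x)-t\,q(-x)$, $t\in[0,1]$, joins this restriction to an odd map. It must therefore vanish for some $t$ and some boundary point $x$.\qed
\end{proof}

\begin{definition}
A \emph{sign query of tolerance $\tau$} is a pair $(i,x)$. The answer is either \emph{low}, which guarantees $f_i(x)\le\tau$, or \emph{high}, which guarantees $f_i(x)\ge-\tau$.
\end{definition}

A membership test for the convex set $\{f_i\le0\}$ answers such a query, and so does an evaluation of $f_i$ with error at most $\tau$.

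\begin{theorem}\label{thm:main}
Let $\delta,\eps\in(0,1]$ and $\tau:=\delta\eps/20$. Let $f$ be a convex system supported by an unknown $\delta$-separated collection, whose solution $x^\star$ lies in $Q$. A deterministic algorithm, given only $n$, $\delta$, $\eps$ and access to sign queries of tolerance $\tau$, returns a point $z$ with $\|z-x^\star\|\le\eps$ after
\[
O\Bigl(n^3\log\frac{2n}{\delta\eps}\Bigr)
\]
rounds. Each round consists of at most $2n$ queries, made at one or two points.
\end{theorem}

\begin{proof}
Set $R:=3/\delta$ and $h:=\tau/(2nR)$. All queries are made in $[-R,R]^n$.

\smallskip\noindent\emph{Candidates.}
A \emph{candidate} is a pair $c=(z^c,A^c)$, made of a vector of $\R^n$ and an $n\times n$ matrix, all of whose entries are in $h\Z\cap[-1,1]$. It defines the affine map $\ell^c(x):=A^c(x-z^c)$. There are at most $(3/h)^{n^2+n}$ candidates.

For the analysis, fix subgradients $a_i^\star\in\partial f_i(x^\star)$, and let $\ell_i^\star(x):=\dotp{a_i^\star}{x-x^\star}$. By convexity, $\ell_i^\star\le f_i$. Rounding $x^\star$ and the $a_i^\star$ toward zero gives a candidate $c^\star$, unknown to the algorithm. It satisfies $\|z^{c^\star}-x^\star\|\le\tau$ and
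\begin{equation}\label{eq:round}
|\ell_i^{c^\star}(x)-\ell_i^\star(x)|\le nh(R+1)+h\le\tau\qquad\text{whenever }\|x\|\le R.
\end{equation}

The algorithm starts with all candidates and discards some of them in each round. A \emph{conflict} is an unordered pair $\{c,c'\}$ of remaining candidates such that $\|z^c-z^{c'}\|>\eps/2$. When no conflict is left, the algorithm returns $z^c$ for any remaining candidate $c$. We shall see that $c^\star$ is never discarded, so this point is within $\eps/2+\tau\le\eps$ of $x^\star$.

\smallskip\noindent\emph{Choice of the queries.}
Suppose that there are $M\ge1$ conflicts. Write down both members of each of them, which gives a list of $2M$ candidates, with repetitions. Let $k:=\lceil M/(4n)\rceil$. Define $q_i(x)$ as the $k$-th largest of the $2M$ numbers $\ell_i^c(x)-3\tau$, as $c$ runs through the list. This quantile is continuous in $x$, and
\begin{align}
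q_i(x)\ge0&\ \Longrightarrow\ \text{at least $k$ entries of the list satisfy }\ell_i^c(x)\ge3\tau,\label{eq:many}\\
q_i(x)\le0&\ \Longrightarrow\ \text{at most $k-1$ entries of the list satisfy }\ell_i^c(x)>3\tau.\label{eq:few}
\end{align}
Lemma~\ref{lem:borsuk} provides a point $x$ of one of two kinds.
\begin{itemize}
\item \emph{First kind:} $q(x)=0$. We query $(i,x)$ for all $i\in[n]$.
\item \emph{Second kind:} $\|x\|=R$, and there is a set $I\subset[n]$ such that $q_i(x)$ and $q_i(-x)$ are both nonnegative for $i\in I$, and both nonpositive for $i\notin I$. We query $(i,x)$ and $(i,-x)$ for all $i\in I$.
\end{itemize}
Then we apply one of the following rules.
\begin{enumerate}[(a)]
\item If some query $(i,x')$ is answered low, discard every $c$ with $\ell_i^c(x')\ge3\tau$.
\item If all answers are high and $x$ is of the first kind, discard every $c$ such that $\ell_i^c(x)\le3\tau$ for all $i$ and $\|z^c-x\|>\eps/4$.
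\item If all answers are high and $x$ is of the second kind, discard every $c$ such that $\ell_i^c(x)\le3\tau$ and $\ell_i^c(-x)\le3\tau$ for all $i\notin I$.
\end{enumerate}

\noindent\emph{The candidate $c^\star$ survives.}
In case~(a), $\ell_i^\star(x')\le f_i(x')\le\tau$, so $\ell_i^{c^\star}(x')\le2\tau$ by~\eqref{eq:round}.

In case~(b), suppose that $\ell_i^{c^\star}(x)\le3\tau$ for all $i$, and let $d:=x-x^\star$. Then $\dotp{a_i^\star}{d}\le4\tau$ by~\eqref{eq:round}, whereas any $a\in\partial f_i(x)$ satisfies $\dotp{a}{d}\ge f_i(x)\ge-\tau$. Lemma~\ref{lem:squeeze} gives $\|d\|\le4\tau/\delta$. Hence $\|z^{c^\star}-x\|\le5\tau/\delta=\eps/4$, and $c^\star$ is kept.

In case~(c), suppose that $c^\star$ is discarded. For $i\notin I$, we have $\ell_i^\star(\pm x)\le4\tau$, so $|\dotp{a_i^\star}{x}|\le4\tau+\|x^\star\|\le2$. For $i\in I$, choose $a\in\partial f_i(-x)$ and $a'\in\partial f_i(x)$. As $f_i(0)\le\|x^\star\|\le1$, we obtain
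\[
\dotp{a}{x}\le f_i(0)-f_i(-x)\le2,\qquad\dotp{a'}{x}\ge f_i(x)-f_i(0)\ge-2.
\]
Lemma~\ref{lem:squeeze} gives $\|x\|\le2/\delta<R$, a contradiction.

\smallskip\noindent\emph{Progress.}
In case~(a), we have $q_i(x')\ge0$. By~\eqref{eq:many}, at least $k$ entries of the list are discarded, which removes at least $k/2\ge M/(8n)$ conflicts.

Rules~(b) and~(c) involve at most $2n$ inequalities of the form $\ell_i^c(x')\le3\tau$, each with $q_i(x')\le0$. By~\eqref{eq:few}, at most $2n(k-1)<M/2$ entries of the list violate one of them. So in more than $M/2$ conflicts, both members satisfy all these inequalities. Rule~(c) discards both members of such a conflict. Rule~(b) discards at least one, because $z^c$ and $z^{c'}$ cannot both be within $\eps/4$ of $x$.

Every round thus multiplies the number of conflicts by at most $1-1/(8n)$. None is left after $1+16n(n^2+n)\ln(3/h)$ rounds, and $1/h=120n/(\delta^2\eps)$.\qed
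\end{proof}

Whether $x$ is of the first or second kind is a closed condition. Apart from $\|x\|=R$, it depends only on the signs of the numbers $\ell_i^c(\pm x)-3\tau$. We can therefore take for $x$ a vertex of the subdivision of $[-R,R]^n$ by the corresponding hyperplanes. For rational $\delta$ and $\eps$, the queries then have polynomial bit size, and they are found by a finite search.

The linear dependence on $\log(1/\eps)$ cannot be improved: locating $x^\star$ for the system $x-x^\star=0$ already takes $n\log_2(1/\eps)$ binary answers. For integer exponents, the margin $\delta$ can be bounded a priori.

\begin{corollary}\label{cor:posy}
Consider an unknown square posynomial system with separated Newton polytopes, whose exponents lie in $\{-W,\dots,W\}^n$ for a given integer $W\ge1$.
\begin{enumerate}[(i)]
\item If it is tropical, with coefficients in $\{-W,\dots,W\}$, its solution is computed exactly by testing the inequalities $P_i^{\mathrm{trop}}\le0$ at $O(n^4\log(2nW))$ points.
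\item If it is classical, with $|\log c_a|\le W$, the logarithm of its solution is computed within $\eps\in(0,1]$ by testing the inequalities $P_i\le1$ at $O(n^4\log(2nW)+n^3\log(1/\eps))$ points.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $f$ be the associated convex system, before any scaling, and let $\Delta:=n!\,W^n$. The determinant has a constant sign on the product of the Newton polytopes. It is linear in each row and takes integer values at the vertices, so $|\det A|\ge1$ for every colorful matrix $A$. Cramer's rule gives $\|Ad\|\ge W\|d\|/\Delta$. Moreover, $\|f(0)\|\le W+n\log(2W+1)\le3nW$. The inequality of Proposition~\ref{prop:unique} then yields $\|x^\star\|\le\rho:=3n\Delta$.

Apply Theorem~\ref{thm:main} to $x\mapsto f(\rho x)/(\rho nW)$, with $\delta=1/(n\Delta)$ and accuracy $\eps/\rho$. This proves~(ii). In the tropical case, $x^\star$ solves a nonsingular linear system obtained by selecting one monomial in each equation. Its coordinates are thus rationals with denominators at most $\Delta$, and they are determined by an approximation within $1/(3\Delta^2)$.\qed
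\end{proof}

Separation is preserved when $S_i$ is replaced by $-S_i$, so Theorem~\ref{thm:main} allows some equations to be concave, provided we know which ones. A special case is that of turn-based stochastic games with discount factor $\gamma<1$ and compact action sets. Their equations read $x_i=\max_p(c_p+\gamma\dotp{p}{x})$ or $x_i=\min_p(c_p+\gamma\dotp{p}{x})$, and after scaling they are $(1-\gamma)/2$-separated. In these coordinates they are covered by~\cite{CLY}. Theorem~\ref{thm:main} still applies after an unknown linear change of variables, given a bound on its condition number.

\section{A convex programming approach to systems of bounded corank}\label{sec:corank}

We now fix $\Scal$ and show that the exponent in Theorem~\ref{thm:lower} is the right one. Let $N_\Scal(\eps)$ be the least number of evaluations of $f$ with which a deterministic algorithm finds an $\eps$-solution of every convex system that is supported by $\Scal$ and has a solution in $Q$. In this section, implicit constants depend on $\Scal$.

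Call a function built from $f$ \emph{cheap} if, on each fixed bounded set, it can be evaluated within $2^{-b}$ using $b^{O(1)}$ evaluations of $f$. We use the fact that a Lipschitz convex function, given by an oracle for its approximate values, can be minimized over a cube within $2^{-b}$ in oracle-polynomial time~\cite[Th.~4.3.13]{GLS}. The following lemma is a form of Dudley's approximation theorem~\cite{Dudley}.

\begin{lemma}\label{lem:dudley}
Let $\psi\colon\R^r\to\R$ be convex, cheap, and $L$-Lipschitz for the Euclidean norm, with $r$ and $L$ fixed. Then $\psi$ can be approximated within $\eps$, uniformly on $[-1,1]^r$, using $\eps^{-r/2}\log^{O(1)}(1/\eps)$ evaluations of $f$.
\end{lemma}

\begin{proof}
Take a $\sqrt\eps$-net of $[-1-L,1+L]^r$ with $O(\eps^{-r/2})$ points. For $g$ in the net, let $u_g$ minimize $\psi(u)+|u-g|^2/2$. Then $b_g:=g-u_g$ belongs to $\partial\psi(u_g)$, and in particular $|u_g-g|\le L$. Given $u\in[-1,1]^r$ and $b\in\partial\psi(u)$, choose $g$ with $|u+b-g|\le\sqrt\eps$. Then
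\[
0\le\psi(u)-\psi(u_g)-\dotp{b_g}{u-u_g}\le\dotp{b-b_g}{u-u_g}\le\tfrac14|u+b-g|^2\le\eps/4.
\]
So the maximum of these tangent affine functions is within $\eps/4$ of $\psi$. By strong convexity, minimizing within $\eta^2/2$ locates $u_g$ within $\eta$. It suffices to take for $\eta$ a small constant multiple of $\eps$.\qed
\end{proof}

\begin{theorem}\label{thm:class}
Let $\Scal$ be a fixed pointed collection of sets with nonempty interiors, and write $r=r(\Scal)$ and $r^\circ=r^\circ(\Scal)$. As $\eps\to0$:
\begin{enumerate}[(i)]
\item if $r^\circ=0$, then $N_\Scal(\eps)=O(\log(1/\eps))$;
\item if $r^\circ\ge1$, then $N_\Scal(\eps)=\Omega(\eps^{-r^\circ/2})$ and $N_\Scal(\eps)\le\eps^{-r/2}\log^{O(1)}(1/\eps)$.
\end{enumerate}
The same bounds hold if only tropical posynomial systems are considered.
\end{theorem}

\begin{proof}
Let $x^\star\in Q$ be a solution.

\smallskip\noindent(i) Choose $\rho\in(0,1]$ and points $b_i$ such that $S_i$ contains the $\ell_1$-ball of radius $2\rho$ around $b_i$. Let $B$ be the matrix with rows $b_i$, let $\eta:=\rho\eps/8$, and set $g(x):=(1-\eta)f(x)+\eta Bx$. This system is supported by the sets $(1-\eta)S_i+\eta b_i$, which are $\eta\rho$-separated. Indeed, suppose that one of their colorful matrices satisfied $\|Ad\|<\eta\rho\|d\|$. Moving each row by less than $\eta\rho$ in $\ell_1$-norm would make it orthogonal to $d$ while keeping it in $\operatorname{int}S_i$, contradicting $r^\circ=0$.

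Since $\|g(x^\star)\|\le\eta$, Proposition~\ref{prop:unique} shows that the zero $x_\eta$ of $g$ satisfies $\|x_\eta\|\le1+1/\rho\le2/\rho$. Hence
\[
\|f(x_\eta)\|=\frac{\eta}{1-\eta}\|Bx_\eta\|\le\frac{4\eta}{\rho}=\frac\eps2.
\]
After rescaling, Theorem~\ref{thm:main} locates $x_\eta$ within $\eps/2$ using $O(n^3\log\frac{2n}{\rho\eps})$ evaluations, and this gives an $\eps$-solution.

\smallskip\noindent(ii) The lower bound is Theorem~\ref{thm:lower}. For the upper bound, we eliminate $m:=n-r$ variables. Note that $m\ge1$ by pointedness. By compactness, there is $\sigma>0$ such that every colorful matrix has an $m\times m$ submatrix whose inverse has operator sup-norm at most $1/\sigma$. Let $\gamma:=\sigma/(3n)$, and fix a finite $\gamma$-net of each $S_i$ in $\ell_1$-norm. We run the construction below for each of the finitely many choices of points $a_1,\dots,a_n$ in these nets. Call a choice \emph{good} if every $a_i$ is within $\gamma$ of a subgradient of $f_i$ at $x^\star$. At least one choice is good.

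Reorder the equations and the variables so that the submatrix above occupies the first $m$ rows and the last $m$ columns. For $i\le m$, define
\[
h_i(x):=\min_{z\in Q}\bigl(f_i(z)-\dotp{a_i}{z}+\gamma\|x-z\|\bigr),\qquad g_i(x):=\dotp{a_i}{x}+h_i(x).
\]
The function $h_i$ is convex, $\gamma$-Lipschitz and cheap. For a good choice, we have $f_i(z)\ge\dotp{a_i}{z-x^\star}-\gamma\|z-x^\star\|$ for all $z$, with equality at $z=x^\star$, and so $g_i(x^\star)=0$.

Use the linear coordinates $u:=(x_1,\dots,x_r)$ and $v:=(\dotp{a_i}{x})_{i\le m}$. Then $g(u,v)=v+h(u,v)$, and $h$ is $\theta$-Lipschitz in $v$ with $\theta:=1/(3n)$. By the contraction principle, $g(u,\cdot)$ has a unique zero $v(u)$, which is a Lipschitz and cheap function of $u$. Let $\phi(u)$ be the point with coordinates $(u,v(u))$. For a good choice, $x^\star\in\phi([-1,1]^r)$.

We claim that, for every $y\in[1,2]^m$,
\begin{equation}\label{eq:colorful}
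\dotp{y}{v(u)}=\max\{\dotp{y}{v}\colon g(u,v)\le0\}.
\end{equation}
This is the convex program of~\cite{AABG}, with $y$ in the role of the colorful vector. To check it, let $H$ be a matrix whose rows are subgradients of the $h_i(u,\cdot)$ at $v(u)$. These rows have $\ell_1$-norm at most $\theta$. The row vector $\mu:=y^{\top}(\mathrm{Id}+H)^{-1}$ differs from $y^{\top}$ by at most $2m\theta/(1-\theta)\le1$ in $\ell_1$-norm, so $\mu\ge0$. A feasible $v$ satisfies $(\mathrm{Id}+H)(v-v(u))\le g(u,v)\le0$, and multiplying by $\mu$ proves the claim.

As $g$ is jointly convex, \eqref{eq:colorful} shows that $\dotp{y}{v(u)}$ is concave in $u$. Take a basis $y^1,\dots,y^m$ of $\R^m$ in $[1,2]^m$, and replace $v$ by the coordinates $w_j:=\dotp{y^j}{v}$. For a large enough constant $C$, each function $f_i-C\sum_jw_j$ is convex in $(u,w)$ and nonincreasing in every $w_j$. It follows that
\[
\psi_0(u):=-C\sum_{j=1}^m\dotp{y^j}{v(u)}\qquad\text{and}\qquad\psi_i(u):=f_i(\phi(u))+\psi_0(u)\quad(i\in[n])
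\]
are convex. They are also cheap and $O(1)$-Lipschitz.

By Lemma~\ref{lem:dudley}, we can approximate each $f_i\circ\phi=\psi_i-\psi_0$ within $\eps/2$ on $[-1,1]^r$ at the stated cost. If at some point $u$ these $n$ approximations all have absolute value at most $\eps/2$, then $\phi(u)$ is an $\eps$-solution, and we return it. Such a point exists for a good choice.\qed
\end{proof}

The two exponents in~(ii) coincide outside of boundary cases. To see this, shrink every $S_i$ by a factor $t\in(0,1]$ about an interior point, and call the result $\Scal_t$. For $t<t'$, we have $r^\circ(\Scal_t)\le r(\Scal_t)\le r^\circ(\Scal_{t'})$. Hence $r(\Scal_t)=r^\circ(\Scal_t)$ for all but at most $n$ values of $t$.

\section{Common tangents to well separated convex sets}\label{sec:tangent}

Nonempty compact convex sets $K_1,\dots,K_n\subset\R^n$ are \emph{well separated} if every tuple $Z=(z_1,\dots,z_n)\in K_1\times\dots\times K_n$ is affinely independent. Write $\hat z:=(z,1)$, and let $\hat Z$ be the $n\times(n+1)$ matrix with rows $\hat z_i$. The sets are \emph{$\delta$-well separated} if the $n$ singular values of every such $\hat Z$ are at least $\delta$.

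An affinely independent tuple $Z$ spans an oriented hyperplane. We represent it by the unit vector $\nu(Z)\in\R^{n+1}$ such that $\hat Z\nu(Z)=0$ and $\det(\hat z_1,\dots,\hat z_n,\nu(Z))>0$. Given $s\in\{-1,1\}^n$, a \emph{tangent of type $s$} is a vector $\nu(Z)$, with $Z\in K_1\times\dots\times K_n$, such that
\[
s_i\dotp{\hat w}{\nu(Z)}\le0\qquad\text{for all } i\in[n]\text{ and }w\in K_i.
\]
Well separated convex bodies have a tangent of every type; see Cappell et al.~\cite{Cappell} and B\'ar\'any, Hubard and Jer\'onimo~\cite{BHJ}. Taking limits of parallel bodies extends this to sets with empty interior. The hyperplanes that bound the colorful interior in~\cite{AABG} are tangents of this kind.

The unknown now ranges over a sphere, and orientation matters, so we do not apply Theorem~\ref{thm:main} directly. The following lemma replaces Lemma~\ref{lem:squeeze}. With $\tau=0$, it also recovers the uniqueness of the tangent of each type.

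\begin{lemma}\label{lem:orient}
Let $Z$ and $Z^\star$ be tuples such that the segments $[z_i,z_i^\star]$ are $\delta$-well separated. Let $x:=\nu(Z)$, $x^\star:=\nu(Z^\star)$ and $\tau\ge0$. If $s_i\dotp{\hat z_i^\star}{x}\le\tau$ and $s_i\dotp{\hat z_i}{x^\star}\le\tau$ for all $i$, then $|x-x^\star|\le2\sqrt n\,\tau/\delta$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$, let $y_t:=(1-t)x-tx^\star$. Let $\Gamma$ be the set of pairs $(t,W)$ such that $W\in\prod_i[z_i,z_i^\star]$ and $\|\hat Wy_t\|\le\tau$. We have $s_i\dotp{\hat z_i^\star}{y_t}\le\tau$ and $s_i\dotp{\hat z_i}{y_t}\ge-\tau$, so the fiber of $\Gamma$ over each $t$ is nonempty. These fibers are convex and $\Gamma$ is compact, hence $\Gamma$ is connected.

The function $\det(\hat w_1,\dots,\hat w_n,y_t)$ is positive at $(0,Z)\in\Gamma$ and negative at $(1,Z^\star)\in\Gamma$. It therefore vanishes at some $(t,W)\in\Gamma$. There $y_t$ lies in the row space of $\hat W$, so that $\delta|y_t|\le|\hat Wy_t|\le\sqrt n\,\tau$. Finally, as $x$ and $x^\star$ are unit vectors, $|y_t|\ge|y_{1/2}|=|x-x^\star|/2$.\qed
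\end{proof}

A \emph{separation oracle of tolerance $\eta$} for $K$ takes a point $z$. It either \emph{accepts} $z$, which guarantees $\operatorname{dist}(z,K)\le\eta$, or returns a unit vector $u$ such that $\dotp{u}{w}\le\dotp{u}{z}+\eta$ for all $w\in K$.

\begin{theorem}\label{thm:tangent}
Let $\delta,\eps\in(0,1]$. Let $K_1,\dots,K_n$ be $\delta$-well separated convex bodies in the Euclidean unit ball, each containing some ball of radius $\delta$. Given $s\in\{-1,1\}^n$, a deterministic algorithm finds the tangent of type $s$ within Euclidean distance $\eps$, using
\[
O\Bigl(n^5\log\frac{2n}{\delta\eps}\Bigr)
\]
calls to separation oracles of tolerance $\eta:=\delta^2\eps/(240n)$ for the bodies.
\end{theorem}

\begin{proof}
Let $\tau:=\delta\eps/(20n)$, so that $\eta=\tau\delta/12$, and let $h:=\eta/(n+1)$. A candidate is now a tuple $(w_1,\dots,w_n,\xi)$, with $w_i\in\R^n$ and $\xi\in\R^{n+1}$, all of whose entries are in $h\Z\cap[-1,1]$. Two remaining candidates are in conflict if their vectors $\xi$ are more than $\eps/2$ apart. When no conflict is left, we return the vector $\xi$ of a remaining candidate.

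Let $x^\star=\nu(Z^\star)$ be the tangent. Apply to a ball of radius $\delta$ in $K_i$ the homothety of ratio $\tau/4$ centered at $z_i^\star$. This gives a ball of radius $3\eta$ in $K_i$, whose center is within $\tau/2$ of $z_i^\star$. Rounding these centers and $x^\star$ yields a candidate $c^\star=(w_1^\star,\dots,w_n^\star,\xi^\star)$ such that
\[
|w_i^\star-z_i^\star|\le\tau,\qquad B(w_i^\star,2\eta)\subset K_i,\qquad|\xi^\star-x^\star|\le\eta.
\]
The output is correct provided that $c^\star$ is never discarded.

\smallskip\noindent\emph{Choice of the queries.}
Pick a conflict uniformly at random, then one of its two members, and let $\mu_i$ be the law of the point $w_i$ of that member. Set $p:=1/(4n(n+1))$ and
\[
D_i:=\{z\in\R^n\colon\mu_i(H)\ge p\text{ for every closed halfspace }H\ni z\}.
\]
This set is compact and convex. By the centerpoint theorem~\cite{MatousekLDG}, the convex hull of the support of a finitely supported measure contains a point such that every closed halfspace containing it has at least a fraction $1/(n+1)$ of the mass. Applying this to $\mu_i$ and to its restrictions, we see that $D_i$ is nonempty and that
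\begin{equation}\label{eq:center}
\mu_i(H)<(n+1)p=\frac1{4n}\quad\text{for every open halfspace $H$ disjoint from $D_i$.}
\end{equation}

If $D_1,\dots,D_n$ are well separated, choose $Z\in\prod_iD_i$ such that $\nu(Z)$ is their tangent of type $s$. Otherwise, choose an affinely dependent tuple $Z\in\prod_iD_i$. Submit each $z_i$ to the oracle of $K_i$.

\smallskip\noindent\emph{Some point is rejected.}
Suppose that the oracle of $K_i$ returns a vector $u$. We discard the candidates with $\dotp{u}{w_i}\ge\dotp{u}{z_i}$. Since $z_i\in D_i$, this removes at least a fraction $p$ of the conflicts. The candidate $c^\star$ is kept, because $\dotp{u}{w_i^\star}+2\eta\le\dotp{u}{z_i}+\eta$.

\smallskip\noindent\emph{All points are accepted.}
Each segment $[z_i,z_i^\star]$ then lies within $\eta$ of $K_i$. As $\sqrt n\,\eta\le\delta/2$, these segments are $(\delta/2)$-well separated. In particular $Z$ is affinely independent, so $x:=\nu(Z)$ is the tangent of type $s$ to the sets $D_i$. We discard the candidates such that
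\begin{equation}\label{eq:side}
s_i\dotp{\hat w_i}{x}\le0\quad\text{for all } i\in[n]
\end{equation}
and $|\xi-x|>\eps/4$.

If $c^\star$ satisfies~\eqref{eq:side}, then $s_i\dotp{\hat z_i^\star}{x}\le\tau$ for all $i$. We also have $s_i\dotp{\hat z_i}{x^\star}\le\eta\le\tau$, since $z_i$ is within $\eta$ of $K_i$. Lemma~\ref{lem:orient} gives $|x-x^\star|\le4\sqrt n\,\tau/\delta\le\eps/5$. Thus $|\xi^\star-x|\le\eps/4$, and $c^\star$ is kept.

By~\eqref{eq:center}, a random member of a random conflict violates~\eqref{eq:side} with probability less than $1/4$. So in more than half of the conflicts, both members satisfy~\eqref{eq:side}. Their vectors $\xi$ cannot both be within $\eps/4$ of $x$, and these conflicts are removed.

\smallskip
Every round thus removes at least a fraction $p$ of the conflicts. The logarithm of their initial number is $O(n^2\log\frac{2n}{\delta\eps})$. Hence there are $O(n^4\log\frac{2n}{\delta\eps})$ rounds, each with $n$ oracle calls.\qed
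\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:tangent} exclude any black-box hardness proof for separated systems or common tangents that starts from a problem of exponential query complexity. Whether the same tasks can be carried out in polynomial time remains open, and a positive answer would solve the P-matrix linear complementarity problem. A more modest question is whether the oracle problems reduce to that problem in polynomial time. We also do not know the right power of $n$ in Theorem~\ref{thm:main}, nor whether convexity of the $f_i$, which is what justifies rule~(a), can be dropped when $\Scal$ is unknown.

\end{document}
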